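# LOCAL RATES AND LIMIT LAWS FOR PRIORS ESTIMATED BY BEST APPROXIMATION OR MAXIMUM LIKELIHOOD, FOR ELLIPTIC KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider location mixtures on $\mathbf R^d$ whose kernel has as its Fourier transform an elliptic symbol of order $-\beta$, $\beta>d$. We work inside a region where the prior has a density bounded above and below. There we show that best approximation in $L^p$, $1<p<\infty$, by mixtures over a compact set preserves the uniform error of a density estimate, up to a constant factor and its $L^p$ error. The unsmoothed least squares estimator attains the optimal pointwise and uniform rates for the mixture density and, when $d=1$, for the prior distribution function. So does the maximum likelihood estimator, for positive kernels with regular tails and under a moment condition. If the symbol is asymptotically homogeneous and the prior density is continuous, both estimators of the prior have the same local limit law.

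## 1. Introduction.

Let $k$ be a known probability density on $\mathbf R^d$, and let the observations have density

$$f(x)=KG(x)=\int k(x-t)\,dG(t),$$

where the prior $G$ is unknown. Tortorella and O'Bryan [16] estimate $G$ by taking the mixture closest in $L^p$ to a density estimate. They leave open whether uniform or almost everywhere convergence passes from the density estimate to its best approximation.

For our kernels and priors on a compact set, convergence alone follows from $L^p$ convergence by compactness. The difficulty is the rate. An integral criterion hardly notices an error confined to a small set, and interpolation between norms loses a power. The same difficulty arises for the nonparametric maximum likelihood estimator. Entropy bounds give its global rate, but not the rate at a point or a limit distribution. The local theory known to us uses monotonicity, convexity or splines in one dimension [4], [9], [10].

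We give a method which uses none of these. We assume that $\hat k$ decays regularly like $|\omega|^{-\beta}$ for a real number $\beta>d$, and that $G$ has a density bounded above and below on an open set $U$. Inside $U$ we prove three results.

1. For priors on a compact set, the error of the best $L^p$ approximation at a point is at most a constant times the sum of two terms: the maximal function of the original error, and its $L^p$ norm (Theorem 3.1).
2. Without any smoothing, least squares over a compact set estimates $f(x)$ at the optimal rate $n^{-\beta/(2\beta+d)}$. When $d=1$ it estimates $G(x)$ at the optimal rate $n^{-1/(2\beta+1)}$. The same holds for maximum likelihood if $k$ is positive with regular tails and $G$ has a moment of order greater than $2\beta$ (Theorem 4.3).
3. If also $\hat k$ is asymptotically homogeneous and the density of $G$ is continuous at $x$, the estimated prior, magnified about $x$, converges in law to a stationary random measure. The limit is the same for both estimators (Theorem 5.2).

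The idea is as follows. Each estimator has a Lagrange multiplier $w\ge0$ which vanishes on its support. We compare the estimator with a competitor obtained by restoring the true prior in a small ball. This bounds the error in the ball together with the integral of $w$. The cost of the patch is the product of these two small quantities, so it can be absorbed. A bound in one ball then passes to the ball of half the radius, and we continue down to the scale of the noise.

This argument is carried out in §2. It is applied to best approximation in §3 and to the unsmoothed estimators in §4. The limit law is in §5, examples are in §6, and earlier work is discussed in §7.

## 2. A local estimate.

Put $\langle x\rangle=(1+|x|^2)^{1/2}$, $B_\rho=B(0,\rho)$ and $\hat k(\omega)=\int e^{-i\omega x}k(x)\,dx$. The Schwartz space is $\mathcal S$, and $p'=p/(p-1)$. Two hypotheses are in force throughout.

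**(A1)** $\hat k$ is smooth, and for some $\beta>d$ and all multi-indices $\alpha$,
$$|\hat k(\omega)|\ge c\langle\omega\rangle^{-\beta},\qquad |\partial^\alpha\hat k(\omega)|\le C_\alpha\langle\omega\rangle^{-\beta-|\alpha|}.$$

**(A2)** On a bounded open set $U$ the prior $G$ has a density $g$ with $0<m\le g\le M$.

We write $U_0$ for a compact subset of $U$. Constants may depend on $U_0$ and on the constants in the hypotheses.

By (A1), $k$ is bounded and continuous, it is smooth off the origin, and its derivatives decrease rapidly at infinity. It cannot vanish near the origin, since it would then belong to $\mathcal S$. Hence $f>0$ on $U$.

Fix a smooth radial function $\chi$ supported in $B_2$, with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}\omega)$ and put $\Delta_j=S_j-S_{j-1}$. The Besov space $\mathcal B=B^\beta_{1,\infty}$ has norm $\|S_0b\|_1+\sup_{j\ge1}2^{j\beta}\|\Delta_jb\|_1$. It contains $k$, so the mixtures form a bounded subset of it. It embeds in $H^s$ for $s<\beta-d/2$. It is an algebra, and composition with a smooth function vanishing at zero preserves its bounded sets [3, Chapter 2].

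Let $L_R$, $0<R\le1$, be the multiplier with symbol $R^\beta/\hat k(\omega/R)$. Thus $L=L_1$ inverts $K$. With $\gamma=R$, this symbol $\ell$ satisfies

$$|\ell(\omega)|\ge c(\gamma+|\omega|)^\beta,\qquad|\partial^\alpha\ell(\omega)|\le C_\alpha(\gamma+|\omega|)^{\beta-|\alpha|}.\tag{2.1}$$

In the next three lemmas $\Lambda$ is any real multiplier whose symbol satisfies (2.1) for some $\gamma\in[0,1]$, off the origin if $\gamma=0$. Its transpose $\Lambda^*$ is of the same kind. The constants do not depend on $\gamma$.

**LEMMA 2.1.** *Uniformly for $\psi$ in a bounded subset of $\mathcal S$, we have $|\partial^\alpha\Lambda\psi(x)|\le C\langle x\rangle^{-d-\beta-|\alpha|}$.*

*Proof.* The function $(1-\chi)\ell\hat\psi$ stays in a bounded subset of $\mathcal S$. Split the remainder smoothly into pieces on $|\omega|\asymp2^j$, for $\gamma\le2^j\le1$. If $\gamma>0$, the last piece lives on a ball of radius $2^j\asymp\gamma$. By integration by parts, each piece contributes $O(2^{j(d+\beta+|\alpha|)}\langle2^jx\rangle^{-a})$ for every $a$. Sum over $j$. ∎

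Fix an even integer $N>2d+\beta$ and put

$$\Omega(x)=\langle x\rangle^N,\qquad[h]=\int|h(x)|\langle x\rangle^{-d-\beta}dx.$$

The weight $\Omega$ is a polynomial, and $\Omega(x+t)\le C\Omega(x)\Omega(t)$. By Lemma 2.1, $\Lambda h$ is a tempered distribution whenever $[h]<\infty$.

For $j\ge1$ define $k_j$ by $\hat k_j=\tilde\chi(2^{-j}\omega)/\ell(\omega)$. Here $\tilde\chi$ is smooth and radial, equals one for $1/4\le|\omega|\le4$, and vanishes outside $1/8\le|\omega|\le8$. By (2.1), the function $2^{j\beta}k_j$ and the kernels of $\Delta_j$ and $2^{-j\beta}\Lambda\Delta_j$ are all bounded by

$$C_a2^{jd}\langle2^jx\rangle^{-a}\quad\text{for every }a.\tag{2.2}$$

**LEMMA 2.2.** *Let $h$ be continuous, with $[h]<\infty$, and let $\nu=\Lambda h$ be a signed Radon measure. Put $V=\int\Omega^{-1}d|\nu|$.*

(a) *If $\nu\ge-\Gamma$ for a positive measure with $\Gamma(B_\rho)\le C\rho^d$, $\rho\ge1$, then $V\le C(1+[h])$.*

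(b) *If $V<\infty$, then for $j\ge0$,*
$$|S_jh|+|\nabla S_jh|\le C_j[h]\,\Omega,\qquad|h-S_jh|\le C2^{-j(\beta-d)}V\Omega.$$

*Proof.* In (a) we have $|\nu|\le\nu+2\Gamma$. Lemma 2.1 therefore gives $\int\chi(\cdot-t)\,d|\nu|\le C(1+[h])\langle t\rangle^{d+\beta}$. Integrate this against $dt/\Omega(t)$.

The first bound in (b) is immediate. For the second, $\Delta_jh=k_j*\Delta_j\nu$, which is at most $C2^{j(d-\beta)}V\Omega$ in absolute value by (2.2). ∎

Since $\beta>d$, we may fix $\kappa$ and $s$ with

$$\frac d{2\beta-d}<\kappa<\frac{3d}{4\beta-d},\qquad s=\kappa\Bigl(\beta-\frac d2\Bigr).\tag{2.3}$$

Then $\kappa<1$ and $d/2<s<\beta-d/2$. Fix also a nonnegative $\phi\in\mathcal S$ with $\phi\ge1$ on $B_1$ and $\hat\phi$ supported in $B_1$. The next lemma constructs the patch.

**LEMMA 2.3.** *Let $h,\nu$ be as in Lemma 2.2, with $V<\infty$ and $h/\Omega\in L^p$, $1<p<\infty$. For every $J\ge1$ there are a function $q$ and functions $v_j\in\mathcal S$ such that*

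(a) $\limsup_j\|\Omega(v_j-\phi h)\|_p\le C2^{-J}\|h/\Omega\|_p$;

(b) $|q(x)|\le C_J[h]\langle x\rangle^{-d-\beta}$;

(c) *if $p=2$, then* $\|\Omega v_j\|_{H^s}\le C_J\bigl(\|h/\Omega\|_2+\|h/\Omega\|_2^{1-\kappa}V^\kappa\bigr)$;

(d) $\int w\Lambda v_j\to\int w\phi\,d\nu+\int wq$ *for every continuous $w$ of polynomial growth with $[w]<\infty$.*

*Proof.* Put

$$v_j=\phi S_Jh+\sum_{J<i\le j}k_i*(\phi\Delta_i\nu),\qquad q=\Lambda(\phi S_Jh)-\phi S_J\nu.$$

The spectrum of $\phi\Delta_i\nu$ lies where $\ell\hat k_i=1$. Hence $\Lambda v_j=q+\phi S_j\nu$, and (d) follows by dominated convergence.

Each Schwartz seminorm of $\phi S_Jh$ is $O_J([h])$. Also $|S_J\nu|\le C_J[h]\langle x\rangle^{d+\beta}$ by Lemma 2.1. Another use of that lemma gives (b).

For (a), write

$$(v_j-\phi S_jh)(x)=\sum_{J<i\le j}\int k_i(x-t)\bigl(\phi(t)-\phi(x)\bigr)\Delta_i\nu(t)\,dt.$$

The mean value theorem gives $\Omega(x)|\phi(t)-\phi(x)|\le C|x-t|\,\Omega(x-t)^2/\Omega(t)$. By (2.2) and Young's inequality, the $i$th term, multiplied by $\Omega$, has $L^p$ norm at most

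$$C2^{-i}2^{-i\beta}\|\Delta_i\nu/\Omega\|_p\le C2^{-i}\|h/\Omega\|_p.$$

Since $\Omega\phi S_jh\to\Omega\phi h$ in $L^p$, (a) follows.

For (c), estimating $\Delta_i\nu$ once from $h$ and once from $\nu$ gives

$$\|\Omega\,(k_i*(\phi\Delta_i\nu))\|_2\le C\min\{\|h/\Omega\|_2,\ 2^{-i(\beta-d/2)}V\}.$$

Multiplication by a polynomial does not enlarge the spectrum, so the $H^s$ norm is at most $C2^{is}$ times this. The sum over $i$ is at most $C\|h/\Omega\|_2^{1-\kappa}V^\kappa$. The term $\phi S_Jh$ contributes at most $C_J\|h/\Omega\|_2$. ∎

Now let $\hat G$ be a second prior, and put

$$\hat f=K\hat G,\qquad\nu=\hat G-G,\qquad h=\hat f-f.$$

A *certificate* for $\hat G$ is a bounded continuous function $w$ which vanishes $\hat G$-almost everywhere in $U$ and satisfies

$$\int wL\psi=\int(F+y)\psi-\xi(u\psi),\qquad\psi\in\mathcal S.\tag{2.4}$$

Here $F$ and $y$ are functions, with $|F|\le C|h|^{p-1}$ and $Fh\ge c|h|^p1_U$. The finite signed measure $\xi$ is zero unless $p=2$. Either $u\equiv1$ or $\|u\|_{\mathcal B}\le C$. In the applications $y$ is a small remainder and $\xi$ is the sampling error, which we measure by

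$$Z(x,R)=\sup\{|\xi(\psi((\cdot-x)/R))|:\|\Omega\psi\|_{H^s}\le1\}.$$

For $R\le1$ we have

$$\|u(R\,\cdot)\psi\|_{H^s}\le C\|\psi\|_{H^s}.\tag{2.5}$$

Indeed $u$ is a bounded multiplier of both $L^2$ and $H^s$, and $\langle R\omega\rangle^s\asymp1+R^s\langle\omega\rangle^s$. The same is true for any index between $d/2$ and $\beta-d/2$.

**PROPOSITION 2.4.** *There are positive constants $\tau,r_0,C$ with the following property. Let $x\in U_0$, $0<r\le r_0$ and $\varepsilon=\tau r^\beta$. Suppose $\hat G$ has a certificate such that*

$$\begin{gathered}\|h\|_p\le\varepsilon,\qquad\|w\|_\infty\le\varepsilon^{p-1},\qquad\int_U|w|\le\varepsilon^p,\qquad w\ge-\varepsilon^p\text{ on }U,\\ \int_{B(x,\rho)}|y|^{p'}\le\varepsilon^p\rho^d\quad(\rho\ge r),\end{gathered}\tag{2.6}$$

$$Z(x,R)\le(i+1)\,\varepsilon\,(rR)^{d/2}\quad\text{whenever }R=2^ir\le1,\ i\ge0.\tag{2.7}$$

*Then $|h|\le Cr^\beta$ on $B(x,r)$, $\hat G(B(x,r))>0$, and*

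$$E(R):=\int_{B(x,R)}\bigl(|h|^p+|w|1_U\bigr)\le Cr^{\beta p}R^d(R/r)^{d/2}\qquad(R\ge r).\tag{2.8}$$

*Proof.* Take $x=0$. We shall choose, in this order, an integer $J$, a number $\eta_0\le1$, a number $A\ge2$, and $r_0$. We put $\tau=(\eta_0/A)^{1/p}$. During the induction, the constants $C$ and $C_J$ do not depend on $\eta_0$ or $A$. We prove

$$E(R)\le A\varepsilon^pR^d(R/r)^{d/2}\tag{2.9}$$

for $R=2^ir$, by downward induction. It holds for $R\ge r^{1/3}$ because $E\le2\varepsilon^p$. Let $R=2^ir<r^{1/3}$, and suppose it holds at all larger radii of this form.

*Rescaling.* Put $h_R=R^{-\beta}h(R\,\cdot)$ and $w_R=R^{-\beta p}w(R\,\cdot)$. Rescale $F$ and $y$ in the same way with the factor $R^{-\beta(p-1)}$. For the measures put $\nu_R=R^{-d}\nu(R\,\cdot)$, and define $G_R$ and $\hat G_R$ likewise. Then $L_Rh_R=\nu_R$, and (2.4) becomes

$$\int w_RL_R\psi=\int(F_R+y_R)\psi-R^{-\beta-d}\xi\bigl(u\,\psi(\cdot/R)\bigr).\tag{2.10}$$

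Put $\eta=\eta_02^{-i(\beta p-d/2)}$ and $U_R=U/R$. For small $r_0$ we have $B_1\subset U_R$, and (2.9) says that $\int_{B_1}(|h_R|^p+|w_R|)\le\eta$. The induction hypothesis gives

$$\int_{B_\rho}\bigl(|h_R|^p+|w_R|1_{U_R}\bigr)\le C\eta\rho^{3d/2}\qquad(\rho\ge1).$$

Also $\varepsilon^pR^{-\beta p}\le\eta/A$. Since $3d/2<d+\beta$, summation over annuli and Hölder's inequality yield

$$[h_R]^p+\|h_R/\Omega\|_p^p+\|F_R/\Omega\|_{p'}^{p'}+[w_R1_{U_R}]\le C\eta,\qquad\|y_R/\Omega\|_{p'}^{p'}\le C\eta/A.$$

By (A2), $G_R(B_\rho)\le C\rho^d$ for all $\rho$, so $V\le C$ by Lemma 2.2. Apply Lemma 2.3 to $h_R$, insert $\psi=v_j$ in (2.10), and let $j\to\infty$.

*The left side.* Its limit is $\int w_R\phi\,d\nu_R+\int w_Rq$. In $U_R$ the function $w_R$ vanishes $\hat G_R$-almost everywhere, and $-w_R\le-|w_R|+2\eta/A$. So $U_R$ contributes at most

$$-m\int_{B_1}|w_R|+C\eta/A+C_J\eta^{1+1/p}.$$

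The complement of $U_R$ lies outside $B_{c/R}$. There $|w_R|\le R^{-\beta}(\eta/A)^{1/p'}$, and $|q|$ has integral at most $C_JR^\beta\eta^{1/p}$. As $\phi$ decreases rapidly, $\phi|\nu_R|$ has mass at most $CR^{3\beta+1}$ there. This is at most $R^\beta\eta^{1/p}$ for small $r_0$, because $\eta^{1/p}\ge\tau(r/R)^\beta\ge\tau R^{2\beta}$. So the complement contributes at most $C_J\eta A^{-1/p'}$.

*The right side.* By Lemma 2.3(a),

$$\liminf_j\int(F_R+y_R)v_j\ge c\int_{B_1}|h_R|^p-C\eta\bigl(2^{-J}+A^{-1/p'}\bigr).$$

The last term of (2.10) occurs only for $p=2$. By (2.5), (2.7) and Lemma 2.3(c), its absolute value is at most

$$C_J\tau(i+1)2^{-i(\beta+d/2)}\eta^{(1-\kappa)/2}.$$

By (2.3), $(2\beta-d/2)(1+\kappa)<2\beta+d$. Hence $(i+1)2^{-i(\beta+d/2)}\le C(\eta/\eta_0)^{(1+\kappa)/2}$, and the term is at most $C_J\eta\tau/\eta_0$.

*Conclusion.* Together these estimates give

$$\int_{B_1}(|h_R|^p+|w_R|)\le\eta\Bigl\{C2^{-J}+C_J\bigl(\eta_0^{1/p}+A^{-1/p'}+\tau/\eta_0\bigr)\Bigr\}.$$

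Choose $J$ large, then $\eta_0$ small, then $A$ large. The expression in braces is then at most one. This proves (2.9), and hence (2.8).

At $R=r$ we have $[h_r]\le C\eta_0^{1/p}$ and $V\le C$. Lemma 2.2(b) gives $|h_r|\le C$ on $B_1$. Finally, Lemma 2.1 gives $\int\chi(2\,\cdot)\,d\hat G_r\ge cm-C\eta_0^{1/p}$, which is positive if $\eta_0$ was chosen small enough. ∎

When $d=1$ we identify a prior with its distribution function. We shall pass from $h$ to $\hat G-G$ by means of the quantity

$$I(x,r)=\|h\|_1+\int|h(t)|\,(r+|t-x|)^{-\beta}dt.$$

**LEMMA 2.5.** *Let $d=1$, and let $\theta$ be smooth, equal to one near $-\infty$ and to zero near $+\infty$. For $0<r\le1$ and $x\in U_0$,*

$$\Bigl|\int\theta\Bigl(\frac{t-x}r\Bigr)d\nu(t)\Bigr|\le C_\theta I(x,r),\qquad|\hat G(x)-G(x)|\le C\bigl(r+I(x,r)\bigr).$$

*Proof.* Take $x=0$. Lemma 2.1, applied to $L_R^*$, gives

$$\bigl|\nu\bigl(\theta(\cdot/R)-\theta(\cdot/2R)\bigr)\bigr|\le C\int|h(t)|\,R\,(R+|t|)^{-1-\beta}dt.$$

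Sum this over $R=r,2r,\dots$ until $R\asymp1$. The remaining function $\theta(\cdot/R)$ is a sum of integer translates of uniformly smooth bumps. By Lemma 2.1 its integral against $\nu$ is $O(\|h\|_1)$. This proves the first inequality.

For the second, enclose $1_{(-\infty,0]}$ between two functions of the form $\theta(\cdot/r)$. Their $G$-integrals differ by $O(r)$, by (A2). ∎

## 3. Best approximation to a given density estimate.

Let $\Theta$ be a compact set carrying $G$, and let $\mathcal D(\Theta)$ be the set of priors on $\Theta$. For $\hat G\in\mathcal D(\Theta)$ we have

$$\|h\|_1\le C\|h\|_p.\tag{3.1}$$

To see this, take a smooth cutoff $\chi_0$ equal to one on $\Theta$. For large $|x|$ we have $h(x)=\int h\,L^*\bigl(\chi_0k(x-\cdot)\bigr)=O(\|h\|_p|x|^{-d-1})$. On a bounded set use Hölder's inequality.

Let $\Theta'\subset\Theta$ be compact and nonempty, and put

$$\alpha=\sup_{t\in\Theta}\ \inf_{H\in\mathcal D(\Theta')}\|k(\cdot-t)-KH\|_p.$$

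A finite $\Theta'$ gives the simplices used in [16], and $\Theta'=\Theta$ gives $\alpha=0$. Given $f^*\in L^p$, let $\hat G$ minimize $\|KH-f^*\|_p$ over $\mathcal D(\Theta')$. Put $e=f^*-f$, and let $\mathcal M_pe(x)$ be the supremum of the $L^p$ averages of $e$ over balls centered at $x$.

**THEOREM 3.1.** *Assume* (A1) *and* (A2), *let $\Theta$ be compact, and let $1<p<\infty$. There is a constant $C$, independent of $f^*$ and $\Theta'$, such that*

$$|\hat f(x)-f(x)|\le C\bigl(\mathcal M_pe(x)+\|e\|_p+\alpha\bigr),\qquad x\in U_0.$$

*In particular, with $\varepsilon^*=\sup_U|e|+\|e\|_p+\alpha$,*

$$\sup_{U_0}|\hat f-f|\le C\varepsilon^*,\qquad\text{and, if }d=1,\qquad\sup_{U_0}|\hat G-G|\le C(\varepsilon^*)^{1/\beta}.$$

*Proof.* Put $\varepsilon_1=\|e\|_p+\alpha$. By convexity $f$ lies within $\alpha$ of $K\mathcal D(\Theta')$. Hence $\|h-e\|_p\le\varepsilon_1$ and $\|h\|_p\le2\varepsilon_1$, and we may suppose $\varepsilon_1>0$.

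Write $K^*\sigma(t)=\int k(x-t)\,d\sigma(x)$, and put

$$\sigma=|h-e|^{p-1}\operatorname{sgn}(h-e),\qquad\lambda=\int K^*\sigma\,d\hat G,\qquad w=K^*\sigma-\lambda.$$

Differentiating toward a point mass shows that $w\ge0$ on $\Theta'$. As $\int w\,d\hat G=0$, the function $w$ vanishes $\hat G$-almost everywhere.

Hölder's inequality gives $|\lambda|+\|w\|_\infty\le C\varepsilon_1^{p-1}$. It also gives $w\ge-\alpha\|\sigma\|_{p'}\ge-\varepsilon_1^p$ on $\Theta$. Moreover $\int w\,dG=-\int\sigma h\le2\varepsilon_1^p$. Thus $m\int_U|w|\le4\varepsilon_1^p$.

Let $F=\sigma$ where $|h|>2|e|$, and $F=|h|^{p-1}\operatorname{sgn}h$ elsewhere. Then $w$ is a certificate with $\xi=0$ and $y=\sigma-F-\lambda$, and $|y|\le C(|e|+\varepsilon_1)^{p-1}$. So (2.6) holds with $\varepsilon=C(\mathcal M_pe(x)+\varepsilon_1)$.

Put $r=(\varepsilon/\tau)^{1/\beta}$. If $r\le r_0$, the first assertion follows from Proposition 2.4. Otherwise it follows from $|h|\le\|k\|_\infty$.

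Since $\mathcal M_pe\le C\varepsilon^*$ on $U_0$, the uniform bound for $h$ follows. Apply it on a compact neighborhood of $U_0$ in $U$. With (3.1), this gives $I(x,r)\le C\varepsilon^*r^{1-\beta}$ when $d=1$. Now use Lemma 2.5 with $r=\min\{1,(\varepsilon^*)^{1/\beta}\}$. ∎

## 4. Rate of convergence without smoothing.

Let $X_1,\dots,X_n$ be independent with law $\mathbb P=f\,dx$ and empirical measure $\mathbb P_n$. Put

$$\xi=\mathbb P_n-\mathbb P,\qquad\delta_n=n^{-1/(2\beta+d)}.$$

Let $\Theta$ be a closed set carrying $G$. We consider any measurable choice of either of the following estimators.

**(LS)** $\Theta$ is compact, and $\hat G$ minimizes $\|KH\|_2^2-2\,\mathbb P_n(KH)$ over $\mathcal D(\Theta)$.

**(ML)** Hypothesis (A3) below holds, and $\hat G$ maximizes $\mathbb P_n\log KH$ over $\mathcal D(\Theta)$. Here $\Theta=\mathbf R^d$ is allowed.

**(A3)** The kernel is positive, $|\partial^\alpha k(x)|\le C_\alpha k(x)$ for $|x|\ge1$ and all $\alpha$, and $G$ has a finite moment of some order greater than $2\beta$.

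The first estimator is best approximation in $L^2$, with the empirical measure in place of a density estimate. Both estimators exist by compactness. For (ML), maximize over subprobability measures and note that a maximizer must have mass one.

We begin with standard global estimates. Let $Q_i=i+[0,1)^d$ for $i\in\mathbf Z^d$. Let $\mathcal F$ be the class of functions which agree on each $Q_i$ with an element of $\mathcal B$ whose norm is at most a given constant.

**LEMMA 4.1.** *If $G$ has a moment of order greater than $2\beta$, then for every $c>0$,*

$$\sup_{b\in\mathcal F}|\xi(b)|=O_P(n^{-1/2}),\qquad\sup_{b\in\mathcal F}\bigl(|\xi(b)|-c\,\mathbb Pb^2\bigr)=O_P(\delta_n^{2\beta}).$$

*Proof.* A ball of $\mathcal B$, restricted to a cube, has $\epsilon$-entropy at most $C\epsilon^{-d/\beta}$ in the uniform norm [5, §3.3]. Put $p_i=\mathbb P(Q_i)$. The moment condition and Hölder's inequality give $\sum p_i^{d/(2\beta+d)}<\infty$. As in [17, §2.7], use accuracy $\epsilon p_i^{-\beta/(2\beta+d)}$ on $Q_i$. This shows that $\mathcal F$ has bracketing entropy at most $C\epsilon^{-d/\beta}$ in $L^2(\mathbb P)$.

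For a uniformly bounded class with this entropy, [7, Lemma 5.13] states that

$$\sup_b\frac{|\xi(b)|}{n^{-1/2}\|b\|_{L^2(\mathbb P)}^{1-d/(2\beta)}+\delta_n^{2\beta}}=O_P(1).$$

Both assertions follow, the second by Young's inequality. ∎

**LEMMA 4.2.** *With probability tending to one, either estimator has a certificate with $p=2$ and $F=uh$, such that $w\ge0$ and $c\le u\le C$ on $U$. Moreover*

$$\|h\|_1+\|h\|_2+\Bigl(\int_Uw\Bigr)^{1/2}+\|w\|_\infty+\|y\|_\infty+\|\nabla y\|_\infty=O_P(\delta_n^\beta).\tag{4.1}$$

*Proof for* (LS). Put $w=K^*(h-\xi)-\lambda$, with $\lambda$ chosen so that $\int w\,d\hat G=0$. Optimality gives $w\ge0$ on $\Theta$. Thus $w$ is a certificate with $u=1$ and $y=-\lambda$. Integration against $\nu$ gives

$$\|h\|_2^2+\int w\,dG=\xi(h).$$

Both $h$ and the translates of $k$ lie in $\mathcal F$, and $\mathbb Ph^2\le\|k\|_\infty\|h\|_2^2$. By Lemma 4.1, the left side is $O_P(\delta_n^{2\beta})$ and $\|K^*\xi\|_\infty=O_P(n^{-1/2})$. Together with (3.1) and $\|K^*h\|_\infty\le\|k\|_2\|h\|_2$, this proves (4.1).

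*Proof for* (ML). Put $\sigma=dx-\mathbb P_n/\hat f$ and $w_0=K^*\sigma$. Optimality gives $w_0\ge0$ on $\Theta$, and $\int w_0\,d\hat G=0$. Put

$$\varrho=f/\hat f,\qquad b=\frac h{\hat f+f},\qquad D=\int\frac{h^2}{\hat f+f}.$$

The use of $b$ is the usual device for convex models [7]. We have $\int w_0\,dG=\mathbb P_n(1-\varrho)$ and $D=-2\,\mathbb Pb$. Also $2b=(1-\varrho)+(1-\varrho)^2/(1+\varrho)$. Hence

$$D+\int w_0\,dG+\mathbb P_n\frac{(1-\varrho)^2}{1+\varrho}=2\,\xi(b).\tag{4.2}$$

We claim that $b\in\mathcal F$. By (A3), the values of $k$ at points a bounded distance apart are comparable. The same then holds for every mixture. Let $\pi_i$ be the translates of a fixed smooth bump, with $\pi_i=1$ on $Q_i$. Then

$$\|\pi_ik(\cdot-t)\|_{\mathcal B}\le Ck(i-t).$$

For bounded $|i-t|$ this follows from $k\in\mathcal B$ and $k>0$. For large $|i-t|$ it follows from the derivative bounds in (A3).

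Integrate in $t$ and put $c_i=\hat f(i)+f(i)$. Then $\pi_ih/c_i$ and $\pi_i(\hat f+f)/c_i$ are bounded in $\mathcal B$, and the latter is bounded below on $Q_i$. The product and composition properties of $\mathcal B$ prove the claim.

Since $\mathbb Pb^2\le D$, Lemma 4.1 shows that each of the three nonnegative terms on the left of (4.2) is $O_P(\delta_n^{2\beta})$. As $\mathbb P_n\varrho\le1$, the Cauchy–Schwarz inequality and the boundedness of $k$ give

$$\|h\|_1+\|h\|_2+\mathbb P_n|1-\varrho|=O_P(\delta_n^\beta).$$

It remains to remove the tails of $\sigma$. Take smooth compactly supported cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1=1$ on $U$, and let $\chi_2=1$ within distance two of the support of $\chi_1$. Put

$$u=\chi_2/\hat f,\qquad w_1=\chi_1K^*\bigl((1-\chi_2)\sigma\bigr),\qquad w=K^*(\chi_2\sigma)+w_1,\qquad y=L^*w_1.$$

Then $w=w_0$ on $U$. Also $\chi_2\sigma=u(h-\xi)$, so (2.4) holds with $F=uh$.

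When $\|h\|_1$ is small we have $\int_U\hat f\ge c$. By comparability $\hat f\ge c$ on the support of $\chi_2$, and so $\|u\|_{\mathcal B}\le C$. The functions $uk(\cdot-t)$ then lie in $\mathcal F$. Hence $\|K^*(\chi_2\sigma)\|_\infty=O_P(\delta_n^\beta)$.

For $t$ in the support of $\chi_1$, a derivative of $K^*((1-\chi_2)\sigma)$ at $t$ has the form $\sigma(a_tf)$, where

$$a_t=\pm(1-\chi_2)\,\partial^\alpha k(\cdot-t)/f.$$

By (A2) and (A3), these nonrandom functions are uniformly bounded. Furthermore

$$\sigma(a_tf)=-\xi(a_t)+\mathbb P_n\bigl(a_t(1-\varrho)\bigr),\qquad\mathbf E\,\xi(a_t)^2\le C/n.$$

Squaring and integrating in $t$ shows that every Sobolev norm of $w_1$ is $O_P(\delta_n^\beta)$. This bounds $w_1$, $y$ and $\nabla y$ as required. ∎

**THEOREM 4.3.** *Assume* (A1) *and* (A2), *and let $\hat G$ be as in* (LS) *or* (ML). *For every $x\in U$,*

$$\hat f(x)-f(x)=O_P(\delta_n^\beta),\qquad\operatorname{dist}(x,\operatorname{supp}\hat G)=O_P(\delta_n),$$

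*and, if $d=1$,*

$$\hat G(x)-G(x)=O_P(\delta_n).$$

*The same bounds hold for the suprema over $x\in U_0$, with $\delta_n$ replaced by $\bar\delta_n=(\log n/n)^{1/(2\beta+d)}$.*

*Proof.* The quantity $Z(x,R)$ is the $H^{-s}$ norm of the centered average of $n$ independent random elements. Each is a point mass at $(X_l-x)/R$ with weight $1/\Omega((X_l-x)/R)$. Since $s>d/2$, their norms are bounded. Since $f$ is bounded, their mean square norms are at most $CR^d$. Bernstein's inequality in Hilbert space [12] gives

$$\Pr\{Z(x,R)>z\}\le2\exp\bigl(-cnz^2/(R^d+z)\bigr).$$

The right side of (2.7) is at most $CR^d$. So (2.7) fails with probability at most

$$\min\Bigl\{1,\sum_{i\ge0}2e^{-c(i+1)^2nr^{2\beta+d}}\Bigr\}\le Ce^{-cnr^{2\beta+d}}.\tag{4.3}$$

Let $\mathcal E_T$ be the event that the certificate of Lemma 4.2 exists and that the left side of (4.1) is at most $T\delta_n^\beta$. Then $\liminf_n\Pr\mathcal E_T\to1$ as $T\to\infty$. On $\mathcal E_T$, condition (2.6) holds for every $x$ and every $r\ge C_T\delta_n$.

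Proposition 2.4 and (4.3), with $r$ a large multiple of $\delta_n$, give the first two assertions. For their uniform versions take $r$ to be a large multiple of $\bar\delta_n$. Cover $U_0$ by $O(r^{-d})$ balls of radius $r$, and sum (4.3) over their centers.

Letting $r$ vary in (4.3), and using $|h|\le\|k\|_\infty$ when $r>r_0$, we also obtain $\mathbf E(|h(t)|;\mathcal E_T)\le C_T\delta_n^\beta$. This holds uniformly for $t$ in compact subsets of $U$. For $d=1$ it follows that

$$\mathbf E\bigl(I(x,r);\mathcal E_T\bigr)\le C_T\,\delta_n^\beta r^{1-\beta}\qquad(r\le1).\tag{4.4}$$

Lemma 2.5 with $r=\delta_n$ gives the pointwise bound for $\hat G$. For the uniform bound take $r=\bar\delta_n$, and use the uniform bound for $h$ on a neighborhood of $U_0$. ∎

These bounds are uniform over priors satisfying the hypotheses with the same constants. The usual perturbation argument, as in [6], shows that the rates for $f$ and $G$ cannot be improved.

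**PROPOSITION 4.4.** *Consider the priors which equal $G$ outside $U$ and have density between $g/2$ and $3g/2$ on $U$. Uniformly over these priors, no estimator has error $o_P(\delta_n^\beta)$ for $f(x)$, $x\in U$, or, when $d=1$, error $o_P(\delta_n)$ for $G(x)$. If $U_0$ has interior points, the same holds in the uniform norm on $U_0$ with $\bar\delta_n$ in place of $\delta_n$.*

*Proof.* Take a real $\psi\in\mathcal S$ with $\psi(0)=1$ and spectrum in $1\le|\omega|\le2$. To perturb $f(x)$, let $v=L(r^\beta\psi((\cdot-x)/r))$. To perturb $G(x)$, let $v=\psi'((\cdot-x)/r)$. In both cases $\int v=0$, and by (A1),

$$|v|+r^{-\beta}|Kv|\le C_a\langle(\cdot-x)/r\rangle^{-a}\quad\text{for every }a.$$

Multiply $v$ by a fixed cutoff supported in $U$ and equal to one near $x$. Restore zero mass by adding a multiple of that cutoff. These operations change $v$ by $O(r^a)$ in $L^1\cap L^\infty$, for every $a$.

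For small $c$, the prior $G+cv$ belongs to the class. It moves $f(x)$ by an amount of order $r^\beta$, or $G(x)$ by an amount of order $r$. We have $f\ge c$ near $x$ and $|Kv|\le Cf$ everywhere. So the $\chi^2$ divergence between the two mixtures is $O(r^{2\beta+d})$.

The two-point bound with $r=\delta_n$ proves the pointwise assertions. For the uniform ones, place the centers on a grid of spacing $\sqrt r$ in $U_0$ and apply Fano's lemma with $r$ a small multiple of $\bar\delta_n$. ∎

## 5. The limit distribution.

We need one more hypothesis on the kernel.

**(A4)** The limit $\ell_0(\omega)=\lim_{R\to0}R^\beta/\hat k(\omega/R)$ exists for $\omega\ne0$.

The symbol $\ell_0$ is homogeneous of degree $\beta$ and satisfies (2.1) with $\gamma=0$. Let $L_0$ be its multiplier. It annihilates constants, and $L_R\psi\to L_0\psi$ uniformly for every $\psi\in\mathcal S$.

Let $\zeta$ be a tempered distribution. A *solution for $\zeta$* consists of continuous functions $h,w$ and a positive Radon measure $\mu$ such that

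$$\begin{gathered}L_0h=\mu-dx,\qquad L_0^*w=h-\zeta,\qquad w\ge0,\qquad\int w\,d\mu=0,\\ \int_{B_\rho}(h^2+w)=O(\rho^{3d/2})\quad(\rho\to\infty).\end{gathered}\tag{5.1}$$

**LEMMA 5.1.** *Two solutions for the same $\zeta$ have the same $h$ and the same $\mu$.*

*Proof.* Let $h,w,\nu$ denote the differences of their components. Then $L_0h=\nu$, $L_0^*w=h$, and

$$w\,d\nu=-w_1\,d\mu_2-w_2\,d\mu_1\le0.$$

Lemma 2.2(a), applied to each solution, gives $\int\Omega^{-1}d|\nu|<\infty$. Lemma 2.2(b), applied to the equation $L_0^*w=h$, shows that $w$ has polynomial growth.

For $R\ge1$ put $h^R=R^{d/2}h(R\,\cdot)$ and $w^R=R^{d/2-\beta}w(R\,\cdot)$. By homogeneity, $L_0^*w^R=h^R$ and $w^RL_0h^R\le0$. The growth condition gives $[w^R]\le CR^{d-\beta}$. It also shows that

$$\Phi(R)=\sup_{\rho\ge1}\rho^{-3d/2}\int_{B_{\rho R}}h^2$$

is finite. We have $[h^R]^2+\|h^R/\Omega\|_2^2\le C\Phi(R)$.

Apply Lemma 2.3 to $h^R$, and pass to the limit in $\int h^Rv_j=\int w^RL_0v_j$. For a suitable fixed $J$ we get

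$$\int_{B_R}h^2\le C2^{-J}\Phi(R)+C_J\Phi(R)^{1/2}R^{d-\beta}\le\tfrac12\Phi(R)+CR^{2(d-\beta)}.$$

Use this at $\rho R$, and note that $\rho^{-3d/2}\Phi(\rho R)\le\Phi(R)$. Taking the supremum over $\rho\ge1$ gives $\Phi(R)\le2CR^{2(d-\beta)}$. This tends to zero as $R\to\infty$. Hence $h=0$, and so $\nu=0$. ∎

**THEOREM 5.2.** *Assume* (A1), (A2) *and* (A4), *and let $\hat G$ be as in* (LS) *or* (ML). *Let $g$ be continuous at $x\in U$, and put*

$$r_n=\Bigl(\frac{f(x)}{n\,g(x)^2}\Bigr)^{1/(2\beta+d)}.$$

*If $\zeta$ is standard white noise, then* (5.1) *almost surely has a solution. Its measure $\mu$ is stationary, has nowhere dense support, and has a law determined by $\ell_0$. In the vague topology,*

$$\frac{\hat G(x+r_n\,\cdot)}{g(x)\,r_n^d}\ \Rightarrow\ \mu.$$

*If $d=1$, there is a nonconstant random variable $\mathbb D$, a functional of $\mu$, such that*

$$n^{1/(2\beta+1)}\bigl(\hat G(x)-G(x)\bigr)\ \Rightarrow\ \bigl(f(x)\,g(x)^{2\beta-1}\bigr)^{1/(2\beta+1)}\,\mathbb D.$$

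*When the hypotheses of both estimators hold, they converge jointly to the same limit.*

*Proof.* Take $x=0$ and $g_0=g(0)$. With the rescaling of §2, put

$$\mu_n=\frac{\hat G_{r_n}}{g_0},\quad h_n=\frac{h_{r_n}}{g_0},\quad w_n=\frac{w_{r_n}}{g_0u(0)},\quad y_n=\frac{y_{r_n}}{g_0u(0)},\quad u_n=\frac{u(r_n\,\cdot)}{u(0)},$$

and $\zeta_n(\psi)=g_0^{-1}r_n^{-\beta-d}\,\xi(\psi(\cdot/r_n))$. Then

$$L_{r_n}h_n=\mu_n-G_{r_n}/g_0,\qquad L_{r_n}^*w_n=u_n(h_n-\zeta_n)+y_n.\tag{5.2}$$

Continuity of $g$ gives $G_{r_n}/g_0\to dx$. By the choice of $r_n$, the variance of $\zeta_n(\psi)$ tends to $\|\psi\|_2^2$. Since $nr_n^d\to\infty$, Lindeberg's theorem shows that the finite-dimensional distributions of $\zeta_n$ tend to those of white noise.

*Tightness.* By (2.8), (4.1) and (4.3), there is a tight sequence $A_n\ge1$ such that

$$\begin{gathered}\int_{B_\rho}\bigl(h_n^2+w_n1_{U/r_n}\bigr)\le A_n\rho^{3d/2}\quad(\rho\ge1),\\ r_n^\beta\|w_n\|_\infty+\|y_n\|_\infty+r_n^{-1}\|\nabla y_n\|_\infty+\|\zeta_n/\Omega\|_{H^{-s}}\le A_n.\end{gathered}\tag{5.3}$$

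By Lemma 2.2, $\mu_n$ is tight in the vague topology and $h_n$ is tight for locally uniform convergence. By Rellich's theorem, $\zeta_n/\Omega^2$ is tight in $H^{-s-1}$.

For $w_n$, (5.3) gives $[w_n]=O_P(1)$. This controls $S_jw_n$ and its gradient for each fixed $j$. By (2.5), the right side of the second equation in (5.2), divided by $\Omega$, is $O_P(1)$ in $H^{-s}$. Test that equation with translates of $\Delta_jk_j$. This gives, uniformly in $j$,

$$|\Delta_jw_n|\le O_P(1)\,2^{j(s+d/2-\beta)}\,\Omega.$$

The bound is summable in $j$, so $w_n$ is also tight for locally uniform convergence.

*Identification.* Let $(h,w,\mu,\zeta)$ be a subsequential limit in law, taken jointly with $A_n$. The sign conditions, the equation $\int w\,d\mu=0$ and the growth bound pass to the limit. So does the first equation of (5.2), because Lemma 2.1 and (5.3) control the tails of the integrals.

Test the second equation with $\partial_i\psi$, where $\psi\in C_c^\infty$. By Lemma 2.1,

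$$|L_{r_n}\partial_i\psi(t)|\le C\langle t\rangle^{-d-\beta-1}.$$

Thus the complement of $U/r_n$ contributes $O_P(r_n)$ to $\int w_nL_{r_n}\partial_i\psi$. The rest tends to $\int wL_0\partial_i\psi$. Also $\int y_n\partial_i\psi=O_P(r_n)$.

The functions $u$ are uniformly Hölder continuous, so $(u_n-1)\Omega\,\partial_i\psi\to0$ in $L^2$. By (2.5) with a larger index, these functions are bounded in $H^{s'}$ for some $s'>s$. Hence they tend to zero in $H^s$, and $u_n$ may be replaced by one.

We conclude that $L_0^*w-h+\zeta$ has zero gradient, so it is a constant. Adding this constant to $h$ produces a solution of (5.1), with the same $\mu$.

Take any two random solutions driven by white noise, and make them conditionally independent given $\zeta$. By Lemma 5.1 their measures agree. Thus $\mu$ is a measurable function of $\zeta$, the same for every subsequence and for both estimators. This proves convergence and joint convergence.

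Stationarity follows because (5.1) is invariant under translation. If the support of $\mu$ contained a ball, $w$ would vanish there. Then $L_0^*w$ would be smooth in that ball, since the kernel of $L_0^*$ is smooth and homogeneous off the origin. So $\zeta$ would be a continuous function there, an event of probability zero.

*The distribution function.* Let $d=1$ and take $\theta$ as in Lemma 2.5. For $a>1$ put

$$\mathbb D_a=\int\bigl(1_{(-\infty,0]}-\theta(\cdot/a)\bigr)\,d(\mu-dx).$$

Let $\mathbb D_{n,a}$ be the same integral against $\nu_{r_n}/g_0$. By stationarity $\mu\{0\}=0$ almost surely. So $\mathbb D_{n,a}\Rightarrow\mathbb D_a$, jointly for finitely many values of $a$. Lemma 2.5 and (4.4) give

$$\limsup_n\mathbf E\Bigl(\Bigl|\frac{\hat G(0)-G(0)}{g_0r_n}-\mathbb D_{n,a}\Bigr|;\ \mathcal E_T\Bigr)\le C_T\,a^{1-\beta}.$$

Hence $\mathbb D_a$ is Cauchy in probability as $a\to\infty$. Its limit $\mathbb D$ is the limit in law of $(\hat G(0)-G(0))/(g_0r_n)$.

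Finally, let $\mathbb D^t$ be the same functional centered at $t>0$. Shifting $\theta(\cdot/a)$ by $t$ changes its integral against $\mu-dx=L_0h$ by $O(a^{1/4-\beta})$, by Lemma 2.1 and the growth bound. Therefore $\mathbb D^t-\mathbb D=\mu(0,t]-t$. If $\mathbb D$ were constant, stationarity would force $\mu=dx$, which we have excluded. ∎

## 6. Examples.

*The Laplace kernel.* For $k(x)=\frac12e^{-|x|}$ we have $\beta=2$ and $\ell_0(\omega)=\omega^2$. Suppose $G$ has a moment of order greater than four and a positive continuous density near $x$. Then the unrestricted maximum likelihood estimator satisfies

$$n^{1/5}\bigl(\hat G(x)-G(x)\bigr)\Rightarrow\bigl(f(x)g(x)^3\bigr)^{1/5}\,\mathbb D.$$

In (5.1) the function $t^2/2-h(t)$ is convex, with second derivative $\mu$. The system thus describes convex regression of a parabola in white noise, the limit problem of Groeneboom, Jongbloed and Wellner [9].

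*Gamma kernels.* The gamma density of any real shape $\beta>1$ has $\hat k=(1+i\omega)^{-\beta}$. It satisfies (A1) and (A4), with $\ell_0=(i\omega)^\beta$. Theorem 3.1 and the results for (LS) apply. For noninteger $\beta$ the limit problem is nonlocal.

*Matérn kernels.* For any $d$ and any real $\beta>d$, let $\hat k=\langle\omega\rangle^{-\beta}$. Then (A1) and (A4) hold, with $L_0=(-\Delta)^{\beta/2}$. The kernel is a multiple of $|x|^aK_a(|x|)$, where $a=(\beta-d)/2$ and $K_a$ is the modified Bessel function. So the kernel conditions in (A3) hold as well, and both estimators are covered.

## 7. Concluding remarks.

Optimal rates for deconvolution by smoothed estimators are classical [6]. Scricciolo obtained global rates for maximum likelihood with Laplace errors [13], and integrated rates for a minimum distance estimator with a bandwidth [14]. Recent work on adaptation of maximum likelihood [11], [18] concerns Gaussian and Poisson mixtures. What we add is local: pointwise rates without logarithmic loss, optimal uniform rates and a limit law, for estimators which have no tuning parameter.

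The closest local results known to us are one-dimensional. The program for deconvolution begins with Groeneboom and Wellner [10], and the convex case is treated in [9]. Balabdaoui and Wellner [4] developed the theory for multiply monotone densities, conditionally on a conjecture used to bound the gaps between knots. The support bound in Theorem 4.3 is the counterpart of that gap estimate for our kernels. In approximation theory, the nearest relative of Theorem 3.1 is Shadrin's uniform bound for the $L^2$ projection on splines [15].

Passing an energy bound from large balls to small ones is a familiar idea in elliptic regularity and homogenization [2]. It has been used for Coulomb gases [1] and for optimal matching [8], and we borrow it from those subjects. The step particular to mixtures is the use of the lower bound on the prior to control the Lagrange multiplier, combined with the patch of Lemma 2.3.

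The results do not cover points where the prior density vanishes, kernels with $\beta\le d$, or supersmooth kernels such as the normal. For maximum likelihood they also exclude kernels which vanish somewhere. We do not know whether Theorem 3.1 remains true without (A2).

## References

1. S. Armstrong and S. Serfaty, *Local laws and rigidity for Coulomb gases at any temperature*, Ann. Probab. **49** (2021), 46–121.
2. M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math. **40** (1987), 803–847.
3. H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier analysis and nonlinear partial differential equations*, Springer, 2011.
4. F. Balabdaoui and J. A. Wellner, *Estimation of a k-monotone density: limit distribution theory and the spline connection*, Ann. Statist. **35** (2007), 2536–2564.
5. D. E. Edmunds and H. Triebel, *Function spaces, entropy numbers, differential operators*, Cambridge University Press, 1996.
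6. J. Fan, *On the optimal rates of convergence for nonparametric deconvolution problems*, Ann. Statist. **19** (1991), 1257–1272.
7. S. van de Geer, *Empirical processes in M-estimation*, Cambridge University Press, 2000.
8. M. Goldman, M. Huesmann and F. Otto, *Quantitative linearization results for the Monge–Ampère equation*, Comm. Pure Appl. Math. **74** (2021), 2483–2560.
9. P. Groeneboom, G. Jongbloed and J. A. Wellner, *A canonical process for estimation of convex functions*, and *Estimation of a convex function: characterizations and asymptotic theory*, Ann. Statist. **29** (2001), 1620–1652 and 1653–1698.
10. P. Groeneboom and J. A. Wellner, *Information bounds and nonparametric maximum likelihood estimation*, Birkhäuser, 1992.
11. Y. Han, Y. Shen and Y. Wu, *Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions*, arXiv:2610.40566.
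12. I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. **22** (1994), 1679–1706.
13. C. Scricciolo, *Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures*, Stat. Methods Appl. **27** (2018), 333–362.
14. C. Scricciolo, *Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence*, arXiv:2610.11760.
15. A. Yu. Shadrin, *The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture*, Acta Math. **187** (2001), 59–137.
16. M. Tortorella and T. E. O'Bryan, *Estimation of the prior distribution by best approximation in uniformly convex function spaces*, Bull. Inst. Math. Acad. Sinica **7** (1979), no. 1.
17. A. W. van der Vaart and J. A. Wellner, *Weak convergence and empirical processes*, Springer, 1996.
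18. Y. Zhang and S. Volgushev, *Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures*, arXiv:2604.12087.
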